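# A counting proof of the 1-Wasserstein stability of persistence rank functions and their Haar feature vectors

Claude

*Autonomous unpublished manuscript*

**Keywords:** Computational Topology, Persistent Homology, Persistence Rank Function, Stability

**Abstract.** Dong, Hu, Zhou and Lin vectorize a barcode by expanding its symmetrized persistence rank function in an orthonormal Haar system on a square $[0,B]^2$. Their main theorem bounds the squared distance between two such vectors by $2^{2L+1}(2B+1)W_1$, for barcodes with at most $L$ bars each and 1-Wasserstein distance $W_1\le 1$. We prove this theorem by integrating one pointwise counting inequality. No area is computed, and the relative positions of matched bars are never classified. The proof does not need $W_1\le 1$, and it gives the constant $4BL$, which is the smallest constant valid at every Haar resolution.

## 1. Introduction

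Persistent homology records when the components, loops and voids of a growing space appear and disappear. Its output is a *barcode*, a multiset of intervals $[b,d]$ called bars. Two barcodes are commonly compared by the 1-Wasserstein distance $W_1$, the least total cost of a matching between their bars.

Most classifiers take vectors of fixed length as input. Dong, Hu, Zhou and Lin [1] obtain such a vector from the *persistence rank function* (PRF), which counts the bars containing two given times $s\le t$. They extend it symmetrically to $\Omega=[0,B]^2$ and keep finitely many Haar coefficients. Their main theorem [1, Theorem 4.2] states that the vectors $v,v'$ of two barcodes $Bc,Bc'$ with at most $L$ bars each satisfy

$$\|v-v'\|_2^2\le 2^{2L+1}(2B+1)\,W_1(Bc,Bc')\qquad\text{if } W_1(Bc,Bc')\le 1. \tag{1}$$

Here, as in their proof, the Haar functions are orthonormal in $L^2(\Omega)$.

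**Contribution:** We give a short proof of (1). Fix an optimal matching, and let $m(s)$ be the number of its pairs that disagree about containing the time $s$. The two rank functions differ at $(s,t)$ by at most $m(s)+m(t)$, and also by at most $L$. The integral of $m$ is at most $2W_1$. Bessel's inequality therefore gives

$$\|v-v'\|_2^2\le\int_0^B\!\!\int_0^B L\,\bigl(m(s)+m(t)\bigr)\,ds\,dt\le 4BL\,W_1 .$$

This is the whole argument, and Appendices A and B justify each step. It also proves the two $L^p$ estimates of [1] for all $1\le p<\infty$. Bessel's inequality is the only result quoted.

## 2. Related Work

We first review the known stability results for rank functions, and then the one-dimensional estimates on which our proof draws.

**Stability of rank functions:** Robins and Turner [2] studied rank functions in a weighted $L^2$ setting. The proof of (1) in [1] separates the bars by iterating a convexity inequality, which produces the exponential factor. Each bar then defines a triangle. Matched triangles are treated according to whether they overlap, are nested or are disjoint. The first two cases need area computations, and the third is excluded by optimality of the matching. The hypothesis $W_1\le1$ absorbs a quadratic term. Further steps truncate the bars and pass to the symmetric extension.

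Skraba and Turner [3, Section 7.1] proved Lipschitz stability in a weighted $L^1$ norm, through a general theorem on linear representations of diagrams. The result closest to (1) is that of Wang, García-Redondo, Faugère, Henselman-Petrusek and Monod [4, Theorem 12]. They bound the $L^1$ and $L^2$ distances on the whole half-plane, for finite bars and distance at most $1$, reusing estimates from their bottleneck bound for truncated rank functions. Their squared $L^2$ constant is already linear in the number of bars, so that feature of our bound is not new. Proposition 4.3 recovers their estimates for finite barcodes from the counting inequality. Bubenik and Zhao [5] use the $L^1$ distance between the rank functions of two bars to define a ground metric, which they evaluate by cases.

**One-dimensional estimates:** Comparing bars by the length of their symmetric difference goes back to Carlsson, Zomorodian, Collins and Guibas [6]. The estimate $\int m\le 2W_1$ appears, in other notation, in the proof by Dłotko and Gurnari that Betti curves are $L^1$-stable [7, Proposition 3.1]. They also use a related covering by axis-parallel slabs for Euler characteristic profiles [7, Proposition 3.4]. Bounding an $L^p$ norm by the $L^1$ and $L^\infty$ norms is standard, and the passage from functions to coefficients is the one in [1]. Our simplification is to compare the two full rank functions pointwise with $m(s)+m(t)$ before integrating, so that only lengths on the line have to be measured.

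## 3. From Barcode to Vector

This section recalls the construction of [1].

### 3.1. PRF and Extended PRF

A barcode is a finite multiset of bars $J_i=[b_i,d_i]$ with $0\le b_i\le d_i$. Infinite bars $[b_i,\infty)$ are allowed. Its *extended PRF* is

$$\widetilde r(s,t)=\#\{i:\ s\in J_i\text{ and }t\in J_i\}. \tag{2}$$

Its *PRF* $r(s,t)$ equals $\widetilde r(s,t)$ for $s\le t$ and is zero otherwise. Fix $0<B<\infty$. Unless stated otherwise, norms of functions are taken on $\Omega=[0,B]^2$ with Lebesgue measure. The bars need not lie in $[0,B]$.

### 3.2. Haar Feature Vector

Let $h_1,\dots,h_{N^2}$ be the tensor products of the first $N$ Haar functions on $[0,B]$, normalized to be orthonormal in $L^2(\Omega)$. The *feature vector* is

$$v=\bigl(\langle\widetilde r,h_1\rangle,\dots,\langle\widetilde r,h_{N^2}\rangle\bigr). \tag{3}$$

The proof of (1) uses only orthonormality. Section 4.3 also uses the fact that, for $N=2^n$, the $h_k$ span the functions that are constant on the cells of the uniform $N\times N$ grid.

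## 4. Stability

We define the distance, state the stability theorems, and then add some complements. The proofs are in the appendices.

### 4.1. Distance between Barcodes

A *matching* between $Bc$ and $Bc'$ pairs some bars of $Bc$ one-to-one with some bars of $Bc'$. A matched pair $[b,d],[b',d']$ costs

$$\max\{|b-b'|,\ |d-d'|\},$$

where two infinite death times are at distance zero. An unmatched bar $[b,d]$ of either barcode costs $(d-b)/2$. The distance $W_1=W_1(Bc,Bc')$ is the least total cost of a matching. The upper bounds below are trivial if $W_1=\infty$, so we assume that it is finite. Primes mark the objects built from $Bc'$.

### 4.2. Stability of the PRF and the Feature Vector

**Theorem 4.1.** *Let $Bc$ and $Bc'$ have at most $L$ bars each, where $L$ is a positive integer. For $1\le p<\infty$,*

$$2\,\|r-r'\|_p^p=\|\widetilde r-\widetilde r'\|_p^p\le 4BL^{p-1}\,W_1. \tag{4}$$

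Substituting $L\le 2^{2L-1}$, $2B\le 2B+1$ and $2\le 2^p$ gives Theorem 4.1 and Corollary 1 of [1], without the hypothesis $W_1\le1$.

**Corollary 1.** *Under the assumptions of Theorem 4.1,*

$$\|r-r'\|_p^p\le 2^{(p-1)(2L-1)}(2B+1)\,W_1,\qquad
\|\widetilde r-\widetilde r'\|_p^p\le 2^{(p-1)(2L-1)+p}(2B+1)\,W_1.$$

The case $p=2$ of (4) yields the main theorem.

**Theorem 4.2 (Stability of the feature vector).** *Let $Bc$ and $Bc'$ have at most $L$ bars each, where $L$ is a positive integer. For every $N$, their feature vectors (3) satisfy*

$$\|v-v'\|_2^2\le 4BL\,W_1\le 2^{2L+1}(2B+1)\,W_1. \tag{5}$$

### 4.3. Complements

Nothing in this subsection is needed for the results above.

The first complement recovers, for finite barcodes, the estimates of [4, Theorem 12 and Remark 13] with constants no larger than theirs. That paper uses a variant $w$ of $W_1$, in which a matched pair costs $|b-b'|+|d-d'|$ and an unmatched bar costs $d-b$.

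**Proposition 4.3.** *Let $Bc$ have at most $L$ bars, each of length at most $R<\infty$, and let $Bc'$ be any finite barcode with $w=w(Bc,Bc')\le1$. With norms taken on the whole half-plane $s\le t$,*

$$\|r-r'\|_1\le 2(R+1)\,w,\qquad \|r-r'\|_2\le\Bigl(\sqrt{2(R+1)L}+\tfrac1{\sqrt2}\Bigr)\sqrt w .$$

The second shows that the short proof loses nothing in the constant.

**Proposition 4.4.** *For every $B>0$, integer $L\ge1$ and $1\le p<\infty$, the constant $4BL^{p-1}$ in (4) is the smallest possible. The constant $4BL$ in (5) is the smallest that is valid for all $N$. Both statements remain true under the restriction $W_1\le1$.*

**Remark on normalization:** The stability proof in [1] uses a basis orthonormal in $L^2(\Omega)$, as we do. The algorithm in [1] first rescales $\Omega$ to the unit square, which replaces $v$ by $u=v/B$. Then (5) reads

$$\|u-u'\|_2^2\le 4L\,(W_1/B),$$

where $W_1/B$ is the distance between the rescaled barcodes. One could instead read (1) with the rescaled vectors and the unscaled distance. By Proposition 4.4, that version holds for all $N$ exactly when $4L/B\le 2^{2L+1}(2B+1)$, which includes every $B\ge 1/2$. Theorem 4.2 thus proves that version too whenever it is true for all $N$.

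## 5. Discussion and Conclusion

Whether a bar contributes to $\widetilde r(s,t)$ is decided by two membership tests, one at $s$ and one at $t$. A perturbation can change the count only by changing the outcome of one of these tests. This observation replaces the convexity lemma, the three geometric cases, the area formulas and the truncation step of the original proof. It also removes the small-perturbation hypothesis and gives the optimal constant.

## Appendix A: Proof of Theorem 4.1

List a matching of least cost as pairs $(J_i,J_i')$, pairing each unmatched bar with the empty set. Put

$$m(s)=\#\{i:\ s\text{ lies in exactly one of }J_i,\ J_i'\}.$$

A point in exactly one of $[b,d]$ and $[b',d']$ lies between $b$ and $b'$ or between $d$ and $d'$. The length of an unmatched bar is twice its cost. So each pair adds at most twice its cost to the integral of $m$, and

$$\int_{\mathbb R} m(s)\,ds\le 2W_1. \tag{6}$$

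By (2), a pair counted by neither $m(s)$ nor $m(t)$ contributes equally to $\widetilde r(s,t)$ and $\widetilde r'(s,t)$. Any other pair changes their difference by at most one. Hence

$$|\widetilde r(s,t)-\widetilde r'(s,t)|\le m(s)+m(t). \tag{7}$$

Both functions take values in $[0,L]$, so also $|\widetilde r-\widetilde r'|\le L$. Therefore

$$\|\widetilde r-\widetilde r'\|_p^p\le L^{p-1}\int_0^B\!\!\int_0^B\bigl(m(s)+m(t)\bigr)\,ds\,dt=2BL^{p-1}\int_0^B m(s)\,ds\le 4BL^{p-1}W_1 .$$

The equality in (4) holds because $\widetilde r-\widetilde r'$ is symmetric in $s$ and $t$. □

## Appendix B: Proof of Theorem 4.2

Bessel's inequality states that $\sum_k\langle f,h_k\rangle^2\le\|f\|_2^2$ for $f\in L^2(\Omega)$ and orthonormal $h_k$. With $f=\widetilde r-\widetilde r'$ and $p=2$ in (4), it gives

$$\|v-v'\|_2^2\le\|\widetilde r-\widetilde r'\|_2^2\le 4BL\,W_1 .$$

Finally, $4BL=(2L)(2B)\le 2^{2L+1}(2B+1)$. □

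## Appendix C: Proofs of the Complements

**Proof of Proposition 4.3.** Define $m$ from a matching that is optimal for $w$. The argument for (6) now gives $\int m\le w$, and (7) holds for any matching. Since $w\le1$, every bar of $Bc'$ has length at most $R+1$. Thus $r-r'$ vanishes outside the strip $0\le t-s\le R+1$. Integrating (7) over this strip gives $\|r-r'\|_1\le 2(R+1)w$.

Let $r''$ be the PRF of the matched bars of $Bc'$, of which there are at most $L$. Deleting the unmatched bars of $Bc'$ does not increase $m$, so the same integration gives

$$\|r-r''\|_2^2\le L\,\|r-r''\|_1\le 2(R+1)Lw.$$

The PRF of a single bar of length $\ell$ has $L^2$ norm $\ell/\sqrt2$, and the deleted bars have total length at most $w\le\sqrt w$. Hence $\|r''-r'\|_2\le\sqrt{w/2}$. The triangle inequality completes the proof. □

**Proof of Proposition 4.4.** Let $0<\varepsilon<B/2$. Take $Bc$ to be $L$ copies of $[0,B]$, and $Bc'$ to be $L$ copies of $[\varepsilon,B-\varepsilon]$. Then $0<W_1\le L\varepsilon$, and

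$$\|\widetilde r-\widetilde r'\|_p^p=L^p\bigl(B^2-(B-2\varepsilon)^2\bigr)=4L^p\varepsilon(B-\varepsilon)\ge 4(B-\varepsilon)L^{p-1}W_1 .$$

Letting $\varepsilon\to0$ proves the first statement.

For the second, take $N=2^n\ge4$ and $\varepsilon=B/N$. Up to a null set, $\widetilde r-\widetilde r'$ is constant on the cells of the $N\times N$ grid, so it lies in the span of the $h_k$. Hence

$$\|v-v'\|_2^2=\|\widetilde r-\widetilde r'\|_2^2\ge 4BL\,(1-1/N)\,W_1 .$$

Now let $n\to\infty$. In both limits $W_1\to0$, so the examples eventually satisfy $W_1\le1$. □
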